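\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\bop{\noindent {\bf Proof.}$\;$ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\conv{{\rm conv}}
\def\sgn{{\rm sgn}}
\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\bE{\mathbb{E}}
\def\bC{\mathbf{C}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cZ{\mathcal{Z}}
\def\Bint{\cB\mbox{-}\!\int}

\begin{document}
\title{Pointwise values of Bochner integrals\\ and neural network integral formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conjecture of Kainen and Vogt that Bochner integrals can be evaluated by pointwise integration is studied for all Banach spaces continuously included in the measurable functions on a $\sigma$-finite measure space. Every Bochner integral over a probability space is shown to be the limit in measure of the pointwise integrals of its integrand clipped at height $n$. This extends the integral formula and the $G$-variation bound for neural networks to every separable space of this kind. Lebesgue integration suffices if the mean errors $e_n$ of sampled $n$-unit networks satisfy $\sum e_n/n<\infty$, and it can fail when $e_n=O(1/\log n)$. A separable space is constructed in which no Borel rule of integration, linear or not, evaluates all Bochner integrals almost everywhere. It is independent of ZFC whether limits of clipped integrals along one universally measurable filter do so in all the spaces.
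\end{abstract}

\section{Introduction}

A network with one hidden layer computes a weighted sum of hidden units. If the sum is replaced by an integral over the parameters, the resulting formula has two readings. One may fix an input and integrate numbers, or one may integrate the units as elements of a Banach space $\cX$ of functions. The first reading says what the network outputs. The second, used by Girosi and Anzellotti \cite{ga}, Kainen and K\r{u}rkov\'a \cite{kk}, and Kainen and Vogt \cite{kv}, gives norm estimates and approximation by finite networks.

In \cite[Section 10]{kv}, Kainen and Vogt put forward the conjecture that the two readings agree in any Banach space $\cX$ of functions on a measure space. That is, for Bochner integrable $h:Y\to\cX$,
\begin{equation}
\left(\Bint_Y h(y)\,d\mu(y)\right)(x)=\int_Y h(y)(x)\,d\mu(y)
\quad\mbox{for almost every } x.
\label{eq:conj}
\end{equation}
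They proved it for the spaces $L^q$, $1\le q\le\infty$ (cf. \cite[III.11.17]{ds}), and for separable spaces with bounded point evaluations. The identity is also recorded as a general principle in \cite{bg}. The usual proof tests both sides against a function and applies Fubini's theorem. It works when $\cX$ lies in a weighted $L^1$-space. It gives nothing for singular units such as $1/(x-b)$, although these too form a bounded subset of a Banach space of measurable functions.

We assume only that convergence in $\cX$ implies convergence in measure, a condition which the conjecture itself forces. Let $\mu$ be a probability measure, and let $e_n$ be the mean error in $\cX$ of the network obtained by sampling $n$ units from the integral. Our results are as follows.

\begin{enumerate}
\item The conjecture is always true {\it in measure}, once the integrand is clipped. If $h(y)(x)$ is cut off at heights $\pm n$, its integrals over $Y$ converge in measure to the Bochner integral (Theorem \ref{th:main}). As a consequence, the Main Theorem of \cite{kv} has a version in every separable $\cX$ (Theorem \ref{th:var}).

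\item With the Lebesgue integral, (\ref{eq:conj}) holds whenever $\sum e_n/n<\infty$ (Theorem \ref{th:main}). It fails for a perceptron network with activation $1/t$ and $e_n=O(1/\log n)$ (Proposition \ref{pr:ex}).

\item No Borel substitute for the Lebesgue integral repairs (\ref{eq:conj}). There is one separable space in which every Borel rule assigning a number to the function $y\mapsto h(y)(x)$ fails for some continuous $h$ on the Cantor set (Theorem \ref{th:noborel}).

\item Under the continuum hypothesis, a positive linear extension of the Lebesgue integral makes (\ref{eq:conj}) true in all the spaces at once. It is the limit of the clipped integrals along a universally measurable filter. The existence of such a filter is independent of the axioms ZFC of set theory (Theorem \ref{th:ind}).
\end{enumerate}

Several earlier ideas enter the proofs. Integration by cutting off large values goes back to Titchmarsh \cite{ti} and Kolmogorov \cite{ko}, and Lemma \ref{lm:scalar} is a finite form of Kolmogorov's converse to the weak law of large numbers. The point here is that the law of large numbers in $\cX$ supplies its hypothesis for most inputs simultaneously. We also use the factorization theory of Nikishin \cite{ni} and Maurey \cite{ma}; Proposition \ref{pr:leb} is essentially a restatement of one of their theorems. The logarithmic divergence in our perceptron example is of a kind familiar for $1$-stable processes \cite[Chap. 11]{st}. A related failure of almost everywhere tail estimates is the $L^1$ counting problem of \cite{abm}.

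For the third result we construct Bochner integrals whose pointwise integrands encode sequences converging in probability. The construction uses martingale transforms \cite{bu}. The category argument applied to it is in the manner of Blackwell \cite{bl}, who showed that limits in probability cannot be identified by a Borel function. The fourth result combines the Main Theorem and this construction with Mokobodzki's medial limits \cite{me}, which Nutz \cite{nu} used for stochastic integrals, and with an argument of Larson \cite{la}.

Sections 2 and 3 contain the definitions and the basic inequalities. The Main Theorem is proved in section 4 and applied to variational norms in section 5. Section 6 treats the Lebesgue integral, section 7 constructs the space with no Borel rule, and section 8 proves the independence result. Some remarks follow, and an appendix states the theorems quoted from the literature.

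\section{Function spaces and clipped integrals}

All linear spaces are real. Let $(\Omega,\rho)$ be a $\sigma$-finite measure space. Only its null sets matter, so we replace $\rho$ by an equivalent probability measure, and convergence in measure refers to the latter. Let $L^0(\Omega)$ be the space of equivalence classes of measurable real functions, and put
$$J_E(u)=\int_E\min(1,u^2)\,d\rho,\qquad J=J_\Omega .$$
Then $J(u-v)^{1/2}$ is a complete metric for convergence in measure.

A {\it function space} on $\Omega$ is a Banach space $\cX$ which is a linear subspace of $L^0(\Omega)$ with continuous inclusion. No lattice property is assumed. If $\cZ$ is a Banach space and $T:\cZ\to L^0(\Omega)$ is linear and continuous, then the range of $T$, with the norm of $\cZ/\ker T$, is a function space. All our examples arise in this way.

Call a measurable set $E\subseteq\Omega$ a {\it Nikishin set} for $\cX$ if, for some constant $C_E$,
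\begin{equation}
J_E(u)\le C_E\|u\|_\cX\qquad(u\in\cX).
\label{eq:nik}
\end{equation}
We have $J_E(u)=\int_0^1 2\lambda\,\rho\{x\in E:|u(x)|>\lambda\}\,d\lambda$. Hence, by Theorem \ref{th:nik}(i), every function space has Nikishin sets of measure arbitrarily close to $1$.

Let $(Y,\mu)$ be $\sigma$-finite. A map $h:Y\to\cX$ is {\it strongly measurable} if it is an a.e. limit of simple functions. It is {\it Bochner integrable} if also $\int\|h\|_\cX\,d\mu<\infty$. A {\it kernel} of $h$ is a $\rho\times\mu$-measurable function $H$ such that $H(\cdot,y)$ represents $h(y)$ for a.e. $y$. The integrand on the right of (\ref{eq:conj}) is understood to be $H(x,\cdot)$.

\begin{lemma}
Every strongly measurable map into a function space has a kernel $H$. If $H'$ is another, then $H(x,\cdot)=H'(x,\cdot)$ in $L^0(Y)$ for a.e. $x$.
\end{lemma}

\bop
We may suppose $\mu(Y)=1$. Let simple functions $h_k$ tend to $h$ a.e., and let $H_k$ be their evident kernels. By dominated convergence, $\int_Y J(h_k(y)-h(y))\,d\mu\to0$. So $H_k$ is Cauchy in measure on $\Omega\times Y$, and its limit $H$ satisfies $\int_Y J(H(\cdot,y)-h(y))\,d\mu=0$. The second assertion follows from Fubini's theorem.
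\eop

Now let $\mu$ be a probability measure. For $R>0$ let $[t]_R=\max(-R,\min(t,R))$, and for $\xi\in L^0(Y)$ put
$$M_R(\xi)=\int_Y[\xi]_R\,d\mu,\qquad V_R(\xi)=\frac1R\int_Y[\xi]_R^2\,d\mu .$$
We call $M_R(\xi)$ a {\it clipped integral}. Note that
\begin{equation}
R\,\mu\{|\xi|>R\}\le V_R(\xi).
\label{eq:tail}
\end{equation}
By a {\it filter} we mean a proper filter on $\bN=\{1,2,\ldots\}$ containing the cofinite sets. For a filter $\cF$, say that $\xi$ is {\it $\cF$-integrable} if $\lim_\cF V_n(\xi)=0$ and $\lim_\cF M_n(\xi)$ exists in $\bR$. The latter limit is its {\it $\cF$-integral}. The cofinite filter gives the classical $A$-integral of Titchmarsh and Kolmogorov.

\begin{lemma}
The $\cF$-integrable functions form a linear space containing $L^1(Y,\mu)$. On it, the $\cF$-integral is a positive linear functional which extends the Lebesgue integral and depends only on the distribution of the integrand.
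\label{lm:lin}
\end{lemma}

\bop
We have $V_n(\xi+\eta)\le2V_n(\xi)+2V_n(\eta)$ and $V_n(c\xi)\le\max(1,c^2)V_n(\xi)$. The function $[\xi+\eta]_n-[\xi]_n-[\eta]_n$ is bounded by $3n$ and vanishes where $|\xi|,|\eta|\le n/2$. Its integral is therefore at most $12(V_n(\xi)+V_n(\eta))$ in absolute value. Likewise, $|M_n(c\xi)-cM_n(\xi)|$ is at most a multiple of $V_n(\xi)$ depending only on $c$. This proves linearity. If $\xi\in L^1$, then $[\xi]_n$ and $[\xi]_n^2/n$ are dominated by $|\xi|$ and tend to $\xi$ and $0$. The rest is clear.
\eop

\section{Sampling and clipping}

In this section $(Y,\mu)$ is a probability space. Let $y_1,y_2,\ldots$ be independent samples from $\mu$, and let $\epsilon_1,\epsilon_2,\ldots$ be independent fair signs, independent of the samples. We write $\bE$ for expectation.

\begin{lemma}
For $\xi\in L^0(Y)$ and $n\in\bN$, put $S=\frac1n\sum_{i=1}^n\xi(y_i)$ and $S'=\frac1n\sum_{i=1}^n\epsilon_i\xi(y_i)$. Then, for every real $c$,
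\begin{eqnarray}
\min(1,V_n(\xi))&\le&48\,\bE\min(1,S'^2),\label{eq:s1}\\
\min(1,|M_n(\xi)-c|^2)&\le&2\,\bE\min(1,|S-c|^2)+4\min(1,V_n(\xi)).\label{eq:s2}
\end{eqnarray}
\label{lm:scalar}
\end{lemma}

\bop
Write $V=V_n(\xi)$, $M=M_n(\xi)$, $t_i=\xi(y_i)/n$ and $Q=\sum t_i^2$. Given the samples, $S'$ has second moment $Q$ and fourth moment at most $3Q^2$. By the Paley--Zygmund inequality, $S'^2\ge Q/2$ with conditional probability at least $1/12$. Hence $\bE\min(1,S'^2)\ge\frac1{24}\bE\min(1,Q)$. Also $\min(1,Q)\ge1-\prod_i(1-\min(1,t_i^2))$, so by independence
$$\bE\min(1,Q)\ge1-(1-V/n)^n\ge1-e^{-V}\ge\tfrac12\min(1,V).$$
This gives (\ref{eq:s1}).

The average of the $[\xi(y_i)]_n$ has mean $M$ and variance at most $V$. By (\ref{eq:tail}), it differs from $S$ with probability at most $V$. Thus $\bE\min(1,|S-M|^2)\le\min(1,2V)$. Now (\ref{eq:s2}) follows from the triangle inequality for the metric $\min(1,|s-t|)$.
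\eop

Minkowski's integral inequality is false in weak $L^1$. For clipped integrals of elements of a function space, there is the following substitute.

\begin{proposition}
Let $E$ be a Nikishin set for a function space $\cX$. Let $H$ be $\rho\times\mu$-measurable, with $H(\cdot,y)\in\cX$ and $\|H(\cdot,y)\|_\cX\le B(y)$ for a.e. $y$, where $B\in L^1(Y,\mu)$. Then for all $R,\lambda>0$,
$$\rho\{x\in E:|M_R(H(x,\cdot))|>\lambda\}\le\frac{388\,C_E}{\lambda}\int_YB\,d\mu .$$
\label{pr:weak}
\end{proposition}

\bop
The set is empty if $R\le\lambda$. Otherwise let $n=\lceil R/\lambda\rceil$ and $t=R/n$, so that $\lambda/2\le t\le\lambda$. For $x$ in the set, $\xi=H(x,\cdot)/t$ has $|M_n(\xi)|>1$. Lemma \ref{lm:scalar} with $c=0$ then gives
$$1\le2\,\bE\min(1,S^2)+192\,\bE\min(1,S'^2).$$
As functions of $x$, both $S$ and $S'$ belong to $\cX$ and have norm at most $(nt)^{-1}\sum B(y_i)$. Integrate in $x$ and use Tonelli's theorem and (\ref{eq:nik}).
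\eop

\section{Main theorem}

For a Bochner integrable $h$ on a probability space, define
$$f=\Bint_Yh\,d\mu,\qquad f_n=\frac1n\sum_{i=1}^nh(y_i),\qquad e_n=\bE\|f-f_n\|_\cX .$$
Thus $f_n$ is the sampled network with $n$ units, and $e_n$ is its mean error. The theorem says that the error of clipping at height $n$ is controlled by the error of sampling $n$ units.

\begin{theorem}
Let $\cX$ be a function space on $\Omega$, let $(Y,\mu)$ be a probability space, and let $h:Y\to\cX$ be Bochner integrable with kernel $H$. Write $M_n(x)=M_n(H(x,\cdot))$ and $V_n(x)=V_n(H(x,\cdot))$. For every Nikishin set $E$,
\begin{equation}
J_E(M_n-f)+\int_E\min(1,V_n)\,d\rho\le482\,C_E\left(e_n+n^{-1/2}\|f\|_\cX\right).
\label{eq:main}
\end{equation}
Moreover, the following hold.

(i) $V_n\to0$ in measure, and
$$\Bint_Yh\,d\mu=\lim_{n\to\infty}\int_Y[H(\cdot,y)]_n\,d\mu(y)\quad\mbox{in measure.}$$
In particular, (\ref{eq:conj}) holds at almost every $x$ for which $H(x,\cdot)$ is Lebesgue integrable.

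(ii) If $\sum_k(e_{n_k}+n_k^{-1/2})<\infty$, then $V_{n_k}\to0$ and $M_{n_k}\to f$ almost everywhere.

(iii) If $\sum_ne_n/n<\infty$, then $H(x,\cdot)$ is Lebesgue integrable for a.e. $x$, and (\ref{eq:conj}) holds.
\label{th:main}
\end{theorem}

\bop
Let $g_n=\frac1n\sum_{i=1}^n\epsilon_ih(y_i)$. Comparison with an independent copy of the sample gives the usual symmetrization inequality $\bE\|\frac1n\sum\epsilon_i(h(y_i)-f)\|_\cX\le2e_n$. Hence
$$\bE\|g_n\|_\cX\le2e_n+n^{-1/2}\|f\|_\cX .$$
Apply Lemma \ref{lm:scalar} with $\xi=H(x,\cdot)$ and $c=f(x)$, and integrate over $E$. By Tonelli's theorem, the left side of (\ref{eq:main}) is at most $2\,\bE J_E(f_n-f)+240\,\bE J_E(g_n)$. So (\ref{eq:main}) follows from (\ref{eq:nik}).

(i) For simple $h$, we have $e_n\to0$ by the finite-dimensional law of large numbers. Changing $h$ by $\delta$ in the norm of $L^1(Y,\mu;\cX)$ changes $e_n$ by at most $2\delta$, so $e_n\to0$ for every $h$. Nikishin sets have measure arbitrarily close to $1$, and therefore (\ref{eq:main}) gives both limits. Where $H(x,\cdot)$ is integrable, $M_n(x)$ tends to its Lebesgue integral, which must then equal $f(x)$ a.e.

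(ii) Sum (\ref{eq:main}) over $n=n_k$. On every Nikishin set, and hence on $\Omega$, we obtain
\begin{equation}
\sum_k\Big(\min(1,|M_{n_k}(x)-f(x)|^2)+\min(1,V_{n_k}(x))\Big)<\infty\quad\mbox{a.e.}
\label{eq:sum}
\end{equation}

(iii) The network $f_{n+1}$ is the average of the $n+1$ sample means obtained by omitting one unit, so $e_{n+1}\le e_n$. The hypothesis thus gives $\sum_ke_{2^k}<\infty$. By (\ref{eq:sum}), $\sum_kV_{2^k}(x)<\infty$ a.e. Finally, by (\ref{eq:tail}),
$$\int_Y|H(x,y)|\,d\mu(y)\le1+\sum_{k\ge0}2^k\mu\{|H(x,\cdot)|>2^k\}\le1+\sum_{k\ge0}V_{2^k}(x).$$
Now apply (i).
\eop

By (ii), for any prescribed rate of decay of $e_n$, however slow, one sequence of clipping heights serves for all spaces and all integrands with that rate.

The theorem applies to the range of any continuous linear $T:\cZ\to L^0(\Omega)$. It then says that $T(\Bint h\,d\mu)$ is the limit in measure of $\int[Th(y)]_n\,d\mu(y)$. Examples are the Hilbert transform on $L^1$ and integration against a symmetric Cauchy random measure.

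Continuity of the inclusion cannot be omitted. Without it there are $\delta>0$ and $u_k\in\cX$ with $\|u_k\|_\cX\le2^{-k}$ and $\rho\{|u_k|>1\}\ge\delta$. Let $h=2^ku_k$ on $(2^{-k},2^{1-k}]\subseteq[0,1]$. Then $h$ is bounded, but $V_{2^k}\ge1$ where $|u_k|>1$. So (i) fails, and (\ref{eq:conj}) fails for both the Lebesgue integral and the $A$-integral.

\section{Integral formulas and variational norms}

For a bounded set $G\subseteq\cX$, the {\it $G$-variation} $\|\cdot\|_{G,\cX}$ is the Minkowski functional of the closure of $\conv(\pm G)$ in $\cX$. The Main Theorem of \cite{kv} concerns separable $L^q$-spaces. With clipped units, it holds in all separable function spaces.

\begin{theorem}
Let $\cX$ be a separable function space, let $(Y,\mu)$ be $\sigma$-finite, and let $w\in L^1(Y,\mu)$. Let $\phi$ be $\rho\times\mu$-measurable, and suppose the units $\Phi(y)=\phi(\cdot,y)$ belong to $\cX$ and satisfy $\|\Phi(y)\|_\cX\le B$ for a constant $B$. Put $G=\Phi(Y)$. Then:

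(i) The functions $x\mapsto\int_Yw(y)[\phi(x,y)]_n\,d\mu(y)$ converge in measure to a function $f$.

(ii) $\Phi$ is strongly measurable, $f\in\cX$, and $f=\Bint_Yw\Phi\,d\mu$.

(iii) $\|f\|_{G,\cX}\le\|w\|_1$ and $\|f\|_\cX\le B\|w\|_1$.
\label{th:var}
\end{theorem}

\bop
The closure $P$ of $\cX$ in $L^0(\Omega)$ is a complete separable metric space. By Tonelli's theorem $y\mapsto J(\Phi(y)-u)$ is measurable for each $u$, so $\Phi$ is measurable as a map into $P$. By Theorem \ref{th:ls}, open subsets of $\cX$ are Borel in $P$. So $\Phi$ is measurable into $\cX$, and strongly measurable by separability.

We may suppose $\|w\|_1=1$. Apply Theorem \ref{th:main} to the probability measure $|w|\,d\mu$ and to $h=\sgn(w)\Phi$. Since clipping is an odd function, this gives (i) and (ii). The sampled networks lie in $\conv(\pm G)$ and $e_n\to0$, which gives (iii).
\eop

Conversely, function spaces are the largest setting in which clipped integral formulas with arbitrary $L^1$ weights stay bounded. The result resembles de Guzm\'an's principle that weak-type inequalities can be tested on finite sums of point masses \cite{gu}.

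\begin{theorem}
Let $(Y,\mu)$ be $\sigma$-finite and let $\phi$ be $\rho\times\mu$-measurable. The following are equivalent.

(a) For each $w\in L^1(Y,\mu)$, the sequence $T_nw=\int_Yw(y)[\phi(\cdot,y)]_n\,d\mu(y)$ is bounded in measure.

(b) There is a function space in which the units $\phi(\cdot,y)$, for $y$ outside a null set, form a bounded set.
\label{th:conv}
\end{theorem}

\bop
Proposition \ref{pr:weak}, applied to $|w|\,d\mu/\|w\|_1$ and $\sgn(w)\phi$, shows that (b) implies (a).

Assume (a), and let $U$ be the unit ball of $L^1(Y,\mu)$. The operators $T_n$ are continuous into $L^0(\Omega)$. By the Banach--Steinhaus theorem, the closure $W$ of $\bigcup_nT_n(U)$ is bounded in measure.

Since $[\phi]_n$ is bounded and jointly measurable, the map $\Psi_n(y)=[\phi(\cdot,y)]_n$ is strongly measurable into $L^1(\Omega,\rho)$. Hence there is a set $Y'$ of full measure such that, for $y\in Y'$ and all $n$, every ball about $\Psi_n(y)$ has a preimage of positive measure. Taking for $w$ the normalized indicator of a subset of this preimage, we see that $\Psi_n(y)$ lies in the closure of $T_n(U)$. That closure is convex and symmetric. So $\sum c_i\Psi_n(y^i)\in W$ for all finite families $y^i\in Y'$ with $\sum|c_i|\le1$.

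Letting $n\to\infty$ gives $\sum c_i\phi(\cdot,y^i)\in W$. The units therefore define a continuous operator $\ell_1(Y')\to L^0(\Omega)$, and its range is the required space.
\eop

\section{An example involving singular perceptrons}

We first identify the spaces in which the conjecture holds as originally stated.

\begin{proposition}
For a function space $\cX$ the following are equivalent.

(a) Equation (\ref{eq:conj}) holds, with the Lebesgue integral, for every Bochner integrable $h$ on every $\sigma$-finite measure space.

(b) It holds for every bounded, countably valued, measurable $h$ on $[0,1]$.

(c) There is a measurable $v>0$ with $\int_\Omega|u|\,v\,d\rho\le\|u\|_\cX$ for all $u\in\cX$.
\label{pr:leb}
\end{proposition}

\bop
Under (c), $H(x,\cdot)$ is integrable for a.e. $x$ by Tonelli's theorem. Choose $w>0$ with $\int w\,d\mu=1$. Theorem \ref{th:main}(i), applied to $h/w$ and $w\,d\mu$, gives (a). Clearly (a) implies (b).

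Assume (b), and suppose the convex set $\{\sum_{i=1}^m|u_i|:m\in\bN,\ \sum\|u_i\|_\cX\le1\}$ is not bounded in measure. Then there is $\delta>0$ and, for each $k$, a finite family of nonzero $u_{k,i}$ with $\sum_i\|u_{k,i}\|_\cX\le2^{-k}$ and $\rho\{\sum_i|u_{k,i}|>1\}\ge\delta$. Let $h=u_{k,i}/\|u_{k,i}\|_\cX$ on disjoint intervals of lengths $\|u_{k,i}\|_\cX$, and let $h=0$ elsewhere. Then $\int|H(x,y)|\,dy=\sum_{k,i}|u_{k,i}(x)|$ is infinite on a set of measure at least $\delta$, contrary to (b). So the set is bounded in measure, and Theorem \ref{th:nik}(ii) gives (c).
\eop

The next example disproves the conjecture in this form. It also shows that the rate condition in Theorem \ref{th:main}(iii) cannot be relaxed; one may take $\varepsilon_n=1/\log(n+1)$.

\begin{proposition}
Let $\varepsilon_n$ decrease to $0$, with $\sum\varepsilon_n/n=\infty$. There are a separable function space $\cX$ on $[0,1]$, a countable probability space $Y$, and a bounded $h:Y\to\cX$ whose values are perceptrons $1/(x-b)$, such that
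$$e_n=O(\varepsilon_n+n^{-1/4})\qquad\mbox{and}\qquad\int_Y|H(x,y)|\,d\mu(y)=\infty\ \mbox{ for a.e. }x.$$
\label{pr:ex}
\end{proposition}

\bop
Let $Y=\{(k,j):k\ge1,\ 1\le j\le2^k\}$ and $h(k,j)(x)=1/(x-j2^{-k})$. By Theorem \ref{th:loomis}, these units define a continuous operator $\ell_1(Y)\to L^0[0,1]$. Let $\cX$ be its range. Give $(k,j)$ the mass $m_k2^{-k}$, where $m_k=(\varepsilon_{4^k}-\varepsilon_{4^{k+1}})/\varepsilon_4$. Then $\sum m_k=1$ and $\sum km_k=\sum_{k\ge1}\varepsilon_{4^k}/\varepsilon_4=\infty$.

For $x\in[0,1]$, the $l$-th nearest of the points $j2^{-k}$ is within $l2^{-k}$ of $x$. So, for $x$ not a dyadic rational,
$$\int_Y|H(x,y)|\,d\mu(y)\ge\sum_km_k\sum_{l=1}^{2^k}\frac1l\ge\log2\,\sum_kkm_k=\infty .$$

The error $\|f-f_n\|_\cX$ is at most the $\ell_1$-distance between $\mu$ and the empirical measure of the sample. Hence
$$e_n\le\sum_{y\in Y}\min\left(2\mu\{y\},\sqrt{\mu\{y\}/n}\right).$$
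Let $K\ge1$ be least with $4^K\ge n$. The points with $k\ge K$ contribute at most $2\varepsilon_n/\varepsilon_4$. There are fewer than $2^K\le2\sqrt n$ other points, and by the Cauchy--Schwarz inequality they contribute at most $\sqrt2\,n^{-1/4}$.
\eop

Here the sampled networks converge in mean in $\cX$. Yet at almost every input their outputs are almost surely unbounded, by the converse of the strong law of large numbers.

\section{A space with no Borel rule of integration}

One might hope that the $A$-integral, or some stronger method of summation, restores (\ref{eq:conj}) almost everywhere. A {\it rule} on $(Y,\mu)$ is any real function $I$ defined on a subset of $L^0(Y)$. It {\it evaluates} $h$ if, for a.e. $x$, the value $I(H(x,\cdot))$ is defined and equals $(\Bint h\,d\mu)(x)$. It is a {\it Borel rule} if its domain is a Borel set and it is Borel measurable. The Lebesgue integral and the $A$-integral are Borel rules, as are limits of clipped integrals along a subsequence or in the sense of Ces\`aro. We do not require linearity.

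Our parameter space is the Cantor set $\bC=\{0,1\}^\bN$ with its uniform measure $\mu$; as a measure space it is $[0,1]$. Let $D_k(z,y)=2^k$ if $z,y\in\bC$ agree in their first $k$ digits, and let $D_k(z,y)=0$ otherwise. Thus $D_0=1$. The difference $\Delta_k=D_k-D_{k-1}$ depends on the first $k$ digits only, is bounded by $2^{k-1}$, and has integral zero in $y$. It vanishes unless $z$ and $y$ agree in their first $k-1$ digits. For a real sequence $a=(a_k)$ put
$$K_a(z,y)=\sum_{k\ge1}a_k\Delta_k(z,y)\qquad(z\ne y).$$
The sum is finite. For the constant sequence ${\bf 1}$ it telescopes:
\begin{equation}
K_{\bf 1}=-1 .
\label{eq:tel}
\end{equation}
So $K_a(z,\cdot)$ has integral $0$ if $a$ is eventually $0$, and integral $-1$ if $a$ is eventually $1$. We shall build Bochner integrals in which $a$ is random and converges only in probability.

\begin{lemma}
Let $\Omega_0$ be a probability space and $\cT$ a countable set. For each $\tau\in\cT$ let an integer $j(\tau)\ge0$ be given, together with a bounded random sequence $\beta_\tau=(\beta_{\tau,k})_{k\ge1}$ on $\Omega_0$ which vanishes outside a fixed finite set $N_\tau\subset\bN$. Suppose that for all $k$,
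$$\bE\beta_{\tau,k}^2\le4^{-j(\tau)},\qquad\bE\beta_{\tau,k}\beta_{\tau',k}=0\quad(\tau\ne\tau').$$
Then there is a function space $\cX$ on $\Omega=\Omega_0\times\bC$, separable if $L^1(\Omega_0)$ is, with the following property. Let
$$a(\omega)=c(\omega){\bf 1}+b(\omega)+\sum_{j\ge1}\beta_{\tau_j}(\omega),$$
where $c$ is a bounded random variable, $b$ is a bounded random sequence vanishing outside a fixed finite set, $j(\tau_j)=j$, and the sets $N_{\tau_j}$ are disjoint. Then $H((\omega,z),y)=K_{a(\omega)}(z,y)$ is the kernel of a continuous map $h:\bC\to\cX$, and $\Bint h\,d\mu=-c$.
\label{lm:build}
\end{lemma}

\bop
Let $E_k$ be conditional expectation on $\bC$ given the first $k$ digits, and let $d_k=E_k-E_{k-1}$. Let $\cZ$ be the Banach space of families $u=(u_\tau)$ in $L^1(\bC)$ with $\|u\|=\sum_\tau\|u_\tau\|_1<\infty$. If only finitely many $u_\tau$ are nonzero, define
$$Tu(\omega,z)=\sum_\tau2^{j(\tau)}\sum_k\beta_{\tau,k}(\omega)\,d_ku_\tau(z).$$
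We claim that
\begin{equation}
J(Tu)\le3\|u\| .
\label{eq:mart}
\end{equation}
We may suppose $\|u\|\le1$. Let $\sigma_\tau$ be the first $k$ with $E_k|u_\tau|>1$. By Doob's inequality, $\mu\{\sigma_\tau<\infty\}\le\|u_\tau\|_1$. Since $E_k|u_\tau|\le2E_{k-1}|u_\tau|$, the martingale $E_ku_\tau$ stopped at $\sigma_\tau$ is bounded by $2$. Its $L^1$-norm is at most $\|u_\tau\|_1$. Its differences $d'_{\tau,k}=1_{\{\sigma_\tau\ge k\}}\,d_ku_\tau$ therefore satisfy $\sum_k\|d'_{\tau,k}\|_2^2\le2\|u_\tau\|_1$.

Outside a set of measure at most $\|u\|$, the function $Tu$ equals $\sum_{\tau,k}2^{j(\tau)}\beta_{\tau,k}d'_{\tau,k}$. The terms of this sum are orthogonal in $L^2(\Omega)$: for different $k$ integrate in $z$, and for equal $k$ and different $\tau$ integrate in $\omega$. So its squared $L^2$-norm is at most $2\|u\|$, and (\ref{eq:mart}) follows.

Thus $T$ extends continuously to $\cZ$. Let $\cX$ be the range of the operator $(u,g)\mapsto Tu+g$ on $\cZ\oplus_1L^1(\Omega)$. Take $u_\tau=D_\ell(\cdot,y)$, where $N_\tau\subseteq[1,\ell]$, and let the other components be zero. Then $\|u\|=1$ and $d_ku_\tau=\Delta_k(\cdot,y)$ for $k\le\ell$. Hence $(\omega,z)\mapsto K_{\beta_\tau(\omega)}(z,y)$ has norm at most $2^{-j(\tau)}$ in $\cX$.

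It follows that the series
$$h(y)=-c+K_b(\cdot,y)+\sum_{j\ge1}K_{\beta_{\tau_j}}(\cdot,y)$$
converges in $\cX$, uniformly in $y$. Each term after the first depends on finitely many digits of $y$ and has integral zero. So $h$ is continuous, with Bochner integral $-c$. For $z\ne y$ the partial sums are eventually equal to $K_{a(\omega)}(z,y)$, by (\ref{eq:tel}) and the disjointness of the $N_{\tau_j}$. They also converge in measure to $h(y)$, so $H$ is a kernel of $h$.
\eop

In the rest of this section $A=\{-1,0,1,2\}$. An {\it interval partition} is a partition of $\bN$ into consecutive finite intervals $I_0,I_1,\ldots$.

\begin{lemma}
There is a separable function space $\cX_*$, on a product $\Omega_0\times\bC$ of standard probability spaces, with the following property. For every $c\in\{0,1\}$, every $a^*\in A^\bN$ and every interval partition, there is a continuous $h:\bC\to\cX_*$ such that:

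(i) the Bochner integral of $h$ is the constant $-c$;

(ii) $h$ has kernel $K_{a(\omega)}(z,y)$, where $a(\omega)\in A^\bN$ agrees with $a^*$ on $I_0$ and, for a.e. $\omega$, on infinitely many $I_i$.
\label{lm:star}
\end{lemma}

\bop
A {\it table of order $j\ge1$} is a list of $6\cdot4^j$ finitely supported integer sequences whose sum is zero and whose squares add up to at most $6$ in each coordinate. Let $\cT$ be the countable set of all tables, and let $j(\tau)$ be the order of $\tau$. Independently for each $\tau$, choose an entry $\beta_\tau$ of the list uniformly at random. Let $\Omega_0$ be the resulting product space. The $\beta_\tau$ have mean zero, and the hypotheses of Lemma \ref{lm:build} hold. Let $\cX_*$ be the space it provides.

Given the data, let $b^i$ equal $a^*-c{\bf 1}$ on $I_i$ and zero elsewhere. Its entries lie in $[-2,2]$. With $\sgn$ applied coordinatewise and $\sgn\,0=0$, the three sequences
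$$b^i,\qquad-\sgn\,b^i,\qquad\sgn\,b^i-b^i$$
have sum zero, and the last two have entries in $\{0,\pm1\}$. Divide $I_1,I_2,\ldots$ into consecutive groups, with $2\cdot4^j$ intervals in the $j$-th group. The triples belonging to that group form a table $\tau_j$ of order $j$.

Apply Lemma \ref{lm:build} to $a=c{\bf 1}+b^0+\sum_j\beta_{\tau_j}$. All entries of $a$ lie in $A$, and $a=a^*$ on $I_0$. Independently for each $j$, with probability $1/3$, the first member of some triple is chosen from $\tau_j$. In that case $a=a^*$ on the corresponding interval. Almost surely this happens infinitely often.
\eop

We need a standard description of meager sets \cite[Section 5]{bs}.

\begin{lemma}
Let $B$ be a finite set, $Z\subseteq B^\bN$ a meager set, and $s$ a nonempty finite word. There are $a^*\in B^\bN$ and an interval partition such that $a^*$ restricted to $I_0$ is $s$, and no member of $Z$ agrees with $a^*$ on infinitely many $I_i$.
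\label{lm:meager}
\end{lemma}

\bop
Cover $Z$ by nowhere dense sets $Z_1\subseteq Z_2\subseteq\cdots$. Suppose $I_0,\ldots,I_{i-1}$ have been chosen. There are finitely many words on their union. Treating these in turn, we find a single nonempty continuation which extends each of them to a cylinder disjoint from $Z_i$. This continuation defines $I_i$ and the restriction of $a^*$ to $I_i$.
\eop

\begin{theorem}
No Borel rule evaluates all continuous maps $h:\bC\to\cX_*$, or even all those whose Bochner integral is the constant $0$ or $-1$.
\label{th:noborel}
\end{theorem}

\bop
Suppose $I$ does. For $c=0,1$ let
$$Z_c=\{a\in A^\bN:I(K_a(z,\cdot))\mbox{ is defined and equals }-c\mbox{ for a.e. }z\}.$$
If $(a,z)$ and $(a',z')$ agree in their first $m$ coordinates, then $K_a(z,\cdot)=K_{a'}(z',\cdot)$ outside a set of measure $2^{-m}$. So $(a,z)\mapsto K_a(z,\cdot)$ is continuous into $L^0(\bC)$. By Fubini's theorem, $Z_0$ and $Z_1$ are Borel sets.

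They are disjoint, so one of them, say $Z_c$, is not comeager. As $Z_c$ has the Baire property, there is a nonempty word $s$ such that the members of $Z_c$ beginning with $s$ form a meager set. Apply Lemma \ref{lm:meager} to this set, and then apply Lemma \ref{lm:star}. We obtain $h$ with integral $-c$ for which $a(\omega)\notin Z_c$ for a.e. $\omega$. But $I$ evaluates $h$, so $I(K_{a(\omega)}(z,\cdot))=-c$ for a.e. $(\omega,z)$. Hence $a(\omega)\in Z_c$ for a.e. $\omega$, a contradiction.
\eop

In particular, the convergence in Theorem \ref{th:main}(i) need not hold almost everywhere, and no single sequence $n_k$ gives the conclusion of part (ii) for all $h$.

\section{Application: An undecidable form of the conjecture}

We now allow rules that are not Borel. Following Simons \cite{si}, a {\it probability limit identification function} is a map $\Lambda:\bR^\bN\to\bR$ such that $\Lambda(u_1,u_2,\ldots)=u$ almost surely whenever random variables $u_k$ converge in probability to $u$. \v{S}t\v{e}p\'an \cite{sp} constructed one from the continuum hypothesis. The existence of such a function is exactly the weakest almost everywhere form of the conjecture.

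\begin{theorem}
The following are equivalent.

(a) On every probability space there is a rule which evaluates all Bochner integrable maps into all function spaces.

(b) On $\bC$ there is a rule which evaluates all continuous maps into all function spaces.

(c) A probability limit identification function exists.
\label{th:plif}
\end{theorem}

\bop
Given (c), the rule $I(\xi)=\Lambda(M_1(\xi),M_2(\xi),\ldots)$ satisfies (a), by Theorem \ref{th:main}(i). Clearly (a) implies (b).

Let $I$ be as in (b). For $t\in\bR^\bN$ put $a=(\arctan t_k)$. If there is $s\in(-\pi/2,\pi/2)$ with $I(K_a(z,\cdot))=-s$ for a.e. $z$, let $\Lambda(t)=\tan s$. Otherwise let $\Lambda(t)=0$.

Suppose $u_k\to u$ in probability, and put $a_k=\arctan u_k$ and $c=\arctan u$. Choose $p_1<p_2<\cdots$ with $\bE(a_k-c)^2\le4^{-j}$ for $k>p_j$. Let $b$ and $\beta_j$ be the restrictions of $a-c{\bf 1}$ to $[1,p_1]$ and $(p_j,p_{j+1}]$. The $\beta_j$ have disjoint supports, so Lemma \ref{lm:build} applies with $\cT=\bN$. It shows that $K_{a(\omega)}(z,y)$ is the kernel of a continuous map with Bochner integral $-c$. Since $I$ evaluates this map, Fubini's theorem gives $\Lambda(u_1,u_2,\ldots)=u$ almost surely.
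\eop

An arbitrary rule need not resemble an integral. The $\cF$-integrals do, by Lemma \ref{lm:lin}. A filter is {\it universally measurable} if, as a subset of $\{0,1\}^\bN$, it is measurable for the completion of every Borel probability measure. For such a filter, upper and lower limits along $\cF$ of measurable functions are measurable for the completed measure. So the $\cF$-integral of $H(x,\cdot)$ depends measurably on $x$ for every jointly measurable $H$, as in Fubini's theorem. Consider the following statement.

\begin{quote}
(P) There is a universally measurable filter $\cF$ such that (\ref{eq:conj}) holds, with the $\cF$-integral on the right, for every Bochner integrable map from a probability space into a function space.
\end{quote}

\begin{theorem}
The continuum hypothesis implies (P). The filter dichotomy implies that (P) fails, already for continuous maps $\bC\to\cX_*$. Hence, if ZFC is consistent, (P) is independent of ZFC.
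\label{th:ind}
\end{theorem}

\bop
Assume the continuum hypothesis. Let $m$ be as in Theorem \ref{th:moko}, and let $\cF=\{S\subseteq\bN:m(S)=1\}$. This is a universally measurable filter. Suppose $u_n\to0$ in measure, and for $\delta>0$ put $S(x)=\{n:|u_n(x)|>\delta\}$. Then
$$\int_\Omega m(S(x))\,d\rho(x)=\int_\bN\rho\{|u_n|>\delta\}\,dm(n)=0 .$$
So $\lim_\cF u_n=0$ a.e. By Theorem \ref{th:main}(i) this applies to $V_n$ and to $M_n-f$, which proves (P).

Now assume the filter dichotomy (Theorem \ref{th:fd}), and let $\cF$ be universally measurable. As in \cite{la}, $\cF$ must be meager. Otherwise some $\{S:\pi^{-1}(S)\in\cF\}$, with $\pi$ finite-to-one, would be a free ultrafilter measurable for the uniform measure. The zero-one law would give it measure $0$ or $1$, while complementation would give it measure $1/2$.

Apply Lemma \ref{lm:meager} to $\cF\subseteq\{0,1\}^\bN$, obtaining a set $S^*$ and intervals $L_0,L_1,\ldots$. Every $S\in\cF$ meets all but finitely many $L_l$, because $S\cup S^*$ belongs to $\cF$ and agrees with $S^*$ on each interval that $S$ misses.

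We next estimate the clipped integrals of $K_a$. Suppose $a\in A^\bN$, $c\in\{0,1\}$, and $a_k=c$ for $p<k\le q$. By (\ref{eq:tel}), outside a set of measure $2^{-q}$ the function $K_a(z,\cdot)$ equals $-c+\sum_{k\le p}(a_k-c)\Delta_k(z,\cdot)$. The latter function is bounded by $2^{p+2}$ and has integral $-c$. Hence
\begin{equation}
|M_n(K_a(z,\cdot))+c|\le2n2^{-q}\le\tfrac14\qquad\mbox{for }2^{p+2}\le n\le2^{q-3}.
\label{eq:run}
\end{equation}

Choose intervals $I_i=(p_i,p_{i+1}]$, with $p_0=0$, so long that each $[2^{p_i+2},2^{p_{i+1}-3}]$ contains one of the $L_l$. Apply Lemma \ref{lm:star} with $c=0$ and $a^*={\bf 1}$. The resulting $h$ has Bochner integral $0$. For a.e. $x=(\omega,z)$, the sequence $a(\omega)$ equals $1$ on infinitely many $I_i$. By (\ref{eq:run}), used with $c=1$, we have $M_n(x)\le-3/4$ throughout infinitely many $L_l$. So $\{n:|M_n(x)|<1/2\}\notin\cF$, and (\ref{eq:conj}) fails at almost every $x$.

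Each of the two hypotheses is consistent with ZFC if ZFC is consistent, which gives the last assertion.
\eop

\section{Some concluding remarks}

For the spaces most often used in network approximation, such as $L^q$ and Sobolev spaces, condition (c) of Proposition \ref{pr:leb} holds and clipping is unnecessary. Theorem \ref{th:main}(iii) gives a test which involves only the network: any rate $e_n=O(n^{-\alpha})$ with $\alpha>0$, or even $O((\log n)^{-1-\alpha})$, makes the integral formula an ordinary pointwise one.

Separability cannot be dropped from Theorem \ref{th:var}(i). Take $\Omega=Y=\bC$ and $\phi=K_a$, for a fixed $a\in\{0,1\}^\bN$ with arbitrarily long runs of both digits. Inequality (\ref{eq:mart}), applied to the truncations of $a$, shows that the symmetric convex hull of the units is bounded in measure. So the units form a bounded set in a function space. By (\ref{eq:run}), the clipped integrals with $w=1$ do not converge. Thus the boundedness in Theorem \ref{th:conv}(a) cannot be improved to convergence.

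One question is left open. We have not decided whether ZFC alone yields a rule as in Theorem \ref{th:plif}, with no requirement of measurability or form. By Theorem \ref{th:noborel}, such a rule on $\bC$ could not be Borel.

\section{Appendix: Some key theorems}

The first theorem is due to Nikishin \cite{ni}; see also \cite{ma} and \cite[Chap. VI]{gr}, and \cite{brs} for part (ii).

\begin{theorem}
Let $(\Omega,\rho)$ be a probability space.

(i) Let $T$ be a continuous linear operator from a Banach space into $L^0(\Omega)$, and let $\delta>0$. There are a set $E$ with $\rho(E)>1-\delta$ and a constant $C$ such that $\rho\{x\in E:|Tu(x)|>\lambda\}\le C\|u\|/\lambda$ for all $u$ and all $\lambda>0$.

(ii) If a convex set $W$ of nonnegative functions is bounded in measure, there is a measurable $v>0$ with $\int uv\,d\rho\le1$ for all $u\in W$.
\label{th:nik}
\end{theorem}

For the next result see \cite[Theorem 15.1]{ke}.

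\begin{theorem}[Lusin--Souslin]
A continuous injection between complete separable metric spaces maps Borel sets to Borel sets.
\label{th:ls}
\end{theorem}

The following inequality is proved in \cite{lo} from an identity of Boole.

\begin{theorem}[Loomis]
There is a constant $C$ such that, for all finite families of reals $c_j,b_j$ and all $\lambda>0$, the set $\{x\in\bR:|\sum_jc_j/(x-b_j)|>\lambda\}$ has Lebesgue measure at most $C\sum_j|c_j|/\lambda$.
\label{th:loomis}
\end{theorem}

Medial limits are constructed in \cite{me}.

\begin{theorem}[Mokobodzki]
Assume the continuum hypothesis. There is a finitely additive probability $m$ on all subsets of $\bN$ which vanishes on finite sets, is universally measurable as a function on $\{0,1\}^\bN$, and satisfies
$$\int m(S)\,dP(S)=\int_\bN P\{S:n\in S\}\,dm(n)$$
for every Borel probability measure $P$ on $\{0,1\}^\bN$.
\label{th:moko}
\end{theorem}

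The last result is from \cite{bla}; see also \cite{la} and \cite[Section 9]{bs}.

\begin{theorem}[Blass--Laflamme]
If ZFC is consistent, then so is ZFC together with the filter dichotomy: for every nonmeager filter $\cF$ there is a finite-to-one map $\pi:\bN\to\bN$ such that $\{S:\pi^{-1}(S)\in\cF\}$ is an ultrafilter.
\label{th:fd}
\end{theorem}

\end{document}
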